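# Logarithmic Delay Gaps for Preemptive Data Retrieval from Replicated Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage clouds counter long latency tails by downloading redundant copies of data. For arbitrary arrivals, existing additive delay guarantees assume that a fresh download is always stochastically slower, or always stochastically faster, than one in progress. We study preemptive scheduling for a class of *regular* downloading time distributions, which includes lognormal and finite-mean Pareto distributions. For replicated data with bounded replication factors, and under a mild moment condition, we give an online policy whose average delay over $N$ requests is within $O(\log N)$ of the best policy that knows all arrivals in advance. With finite variance and Poisson or leaky-bucket traffic at load $\rho<1$, the gap is $O(1+\log\frac1{1-\rho})$, uniformly in $N$. A constant gap is impossible in general. If the hazard rate of a regular distribution is not nonincreasing and stays away from zero in the tail, then with two or more replicas every online policy has a worst-case gap of $\Omega(\log N)$. When a $(3,2)$ erasure code coexists with replication, there are regular distributions for which this gap is $\Omega(N)$.

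## I. Introduction

A proxy server in a storage cloud has $L$ threads with which to fetch coded chunks. If a download is slow, the proxy can wait, try another chunk of the same file, or turn to another request. The choice affects both the order of service and the amount of work to be done.

Sun, Zheng, Koksal, Kim and Shroff [1] showed that this problem can admit a strong guarantee: an additive gap from the optimal delay that holds for every arrival sequence. They treated exponential and New-Longer-than-Used (NLU) downloading times. They also treated New-Shorter-than-Used (NSU) times for non-preemptive service with at least $L$ replicas. Their first open problem concerns the remaining distributions. These include downloads with a start-up delay followed by a long tail, for which abandoning a download is harmful early and helpful late.

We ask how small an additive gap an online policy can guarantee for such distributions when preemption is allowed. Table I summarizes the answers.

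| Theorem | Arrivals | Codes | Downloading time $X$ | Gap |
|---|---|---|---|---|
| 1 | any | $(n_i,1)$, $n_i\le\bar n$ | regular, $\mathbb E X\log(1+X)<\infty$ | $O(\log N)$ |
| 2 | Poisson or leaky bucket, load $\rho<1$ | $(n_i,1)$, $n_i\le \bar n$ | regular, $\mathbb EX^2<\infty$ | $O(1+\log\frac1{1-\rho})$ |
| 3 | worst case | $(n,1)$, any $n\ge2$ | regular, with a valley, tail hazard rate bounded below | $\Omega(\log N)$ |
| 4 | worst case | $(3,2)$ and one code $(n,1)$ | an explicit family | $\Omega(N)$ |

*Table I. Regular distributions and valleys are defined in Section III. The lower bounds apply to every online policy. Constants depend on the distribution, $L$, the code lengths and the bucket size.*

- We give a policy called Lowest Level First with Staggered Replication (LLF-SR) and prove that its gap is logarithmic. Replication factors may differ across files and may be smaller than $L$.
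- We show that the logarithm is necessary over the regular class. A scheduler can lower the variance of a request's work to first order while raising its mean only to second order. Whether this pays depends on future arrivals, at each of $\Theta(\log N)$ time scales.
- We show that no sublinear gap extends to all regular distributions once erasure codes are also present.

## II. Related Work

Delay-optimal redundancy has mostly been studied under exponential, NLU or NSU service [1]–[5]. The closest results are those of [1] and their extensions in [3]. They rest on a stochastic ordering of chunk departures, which is unavailable here. For general distributions, throughput under adaptive replication is studied in [6], restarts of a single task in [7], and the effect of restarts on the M/G/1 queue in [8]. Optimality of an index rule for completing one of several Markov tasks is shown in [9].

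A second line of work concerns queues without redundancy. The Gittins policy has a gap of order $\log\frac1{1-\rho}$ in multiserver queues with Poisson arrivals [10], and with renewal arrivals whose mean residual times are bounded [11]. Our priority order is that of the monotonic Gittins policy [12]; see also [13]. Lemma 2 adapts the work-integral identity of [10]. In our setting the arrivals are arbitrary, the benchmark knows them, and the benchmark can change the distribution of each request's work. We handle this with a relative-entropy argument of the kind used to bound selection bias [14].

The value of future information in admission control is studied in [15]. Theorem 4 exploits a failure of Whittle's condition for bandit superprocesses [16]. We know of no earlier unbounded lower bound on the gap in the model of [1].

## III. System Model

### A. Data Retrieval and Thread Scheduling

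We use the preemptive model of [1]. Requests arrive at times $a_1\le\dots\le a_N$. Request $i$ is complete once any $k_i$ of its $n_i$ chunks have been downloaded. When $k_i=1$, the chunks are called replicas. Downloading times are i.i.d. copies of $X$.

A download can be suspended and resumed at no cost, so threads can be time-shared. Each chunk is served at rate at most 1, and the total rate is at most $L$. The *age* of a chunk is the service it has received.

Let $\overline D_\pi$ be the expected average flow time under policy $\pi$. No policy sees unfinished downloading times. An *online* policy, possibly randomized, does not see future arrivals either. As in [1], $\overline D_{\rm opt}$ is the infimum of $\overline D_\pi$ on the given instance. This infimum includes policies tailored to that instance, so the benchmark effectively knows the arrivals.

### B. Downloading Time Distributions

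Suppose that $X$ has finite mean and a hazard rate $h\le h_{\max}$. Define
$$H(x)=\int_0^x h,\qquad x(z)=\inf\{x:H(x)\ge z\},\qquad \mathcal T(z)=\mathbb E\min\{X,x(z)\}.$$
View $\mathcal T$ as a function of the completion probability $p=1-e^{-z}$, in which its slope is $1/h$. Let $\hat{\mathcal T}$ be its greatest convex minorant.

The *rank* $\kappa(z)\ge1/h_{\max}$ is the right slope of $\hat{\mathcal T}$ in $p$. The *credit* is $\gamma(z)=e^z(\mathcal T-\hat{\mathcal T})(z)$. A *valley* is a maximal open interval $(\alpha,\beta)$ on which $\gamma>0$. The rank is nondecreasing, and it is constant on each valley. There are no valleys exactly when $h$ is nonincreasing.

**Definition 1.** Such a distribution is *regular* if:

1. it has finitely many valleys, which are bounded and have disjoint closures;
2. at each valley endpoint $z>0$, $h$ is continuously differentiable near $x(z)$, and $h'(x(z))<0$;
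3. if a valley starts at 0, then $\limsup_{x\downarrow0}h(x)<1/\kappa(0)$.

**Example 1.** Suppose that $h$ rises to a single peak and then falls continuously, with a continuous negative derivative. Suppose also that the mean residual time exceeds $\mathbb EX$ at some age. Then $\mathcal T$ is first concave and then convex, and $X$ is regular. Its only valley is $(0,H(\tau))$, where $\tau$ minimizes $\mathbb E\min\{X,\tau\}/\mathbb P(X\le\tau)$.

This covers lognormal and finite-mean Pareto distributions. It also covers $X=1+Y$, where $Y$ is an equal mixture of exponentials with means 1 and 10.

Throughout, $K$ and $c$ denote positive constants that may change from line to line. They depend only on the distribution, $L$, and an upper bound $\bar n$ on the $n_i$.

## IV. Replicated Data

In this section $X$ is regular and $k_i=1$ for all $i$.

### A. A Policy with a Logarithmic Gap

A replica is *in* the valley $(\alpha,\beta)$ if its age lies in $[x(\alpha),x(\beta))$. Its *level* is then $x(\alpha)$. Outside the valleys, its level is its age. **LLF-SR** is the following policy.

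> In each unfinished request, consider the replicas of lowest level. If they are outside the valleys, all of them are eligible (a *parallel phase*). If they are in a valley, only the lowest-numbered one is eligible (a *serial phase*). Assign threads to eligible replicas in increasing order of level. Tied replicas in parallel phases share equally. Tied serial phases are served in the order in which they first received service, with unstarted phases last.

In Example 1, a request tries its replicas one at a time, for $\tau$ time units each. If all of them time out, the request drops to a lower priority, where the youngest replicas are served first.

**Theorem 1.** *Suppose that (i) $X$ is regular, (ii) $\mathbb E X\log(1+X)<\infty$, and (iii) $k_i=1$ and $n_i\le\bar n$ for all $i$. Then, for every arrival sequence,*
$$\overline D_{\rm opt}\le\overline D_{\text{LLF-SR}}\le\overline D_{\rm opt}+K(1+\log N).$$

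*Proof sketch.* The queue length is controlled by an integral of truncated workloads. Each workload is essentially a maximum over the possible starting points of a busy period. A competitor that departs by $\theta$ from our way of serving a request pays order $\theta^2$ in mean work. It can gain order $\theta$, but only through correlation with the maximizing starting point. We bound the total gain by the information that this starting point carries. See Appendices A and B. ∎

Let $S_i$ be the total work that request $i$ receives under LLF-SR. By Lemma 1 below, no policy uses less expected work, so $\mathbb ES_i$ is the appropriate measure of load.

**Theorem 2.** *Suppose, in addition, that $\mathbb EX^2<\infty$ and $\rho<1$. If the requests arriving in any interval of length $x$ satisfy $\sum\mathbb ES_i\le\rho Lx+B_0$, then for every $N$,*
$$\overline D_{\text{LLF-SR}}\le\overline D_{\rm opt}+K\Big(1+\log\frac{1+B_0}{1-\rho}\Big).$$
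*For Poisson arrivals with i.i.d. $n_i$ and load $\rho$, the bound holds with $B_0=0$ after averaging over the arrivals.*

*Proof.* See Appendix B. ∎

### B. A Constant Gap Is Impossible

**Theorem 3.** *Suppose that (i) $X$ is regular and has a valley, and (ii) $\liminf_{x\to\infty}h(x)>0$. Fix $L\ge1$ and $n\ge2$. For all large $N$ and every online policy $\pi$, there is an instance with $N$ requests, all with code $(n,1)$, on which*
$$\overline D_\pi\ge\overline D_{\rm opt}+c\log N.$$

*Proof sketch.* Batches arrive at critical load, at randomly perturbed times. A policy that knows the perturbations can tell when the queue is likely to come close to emptying, and it then shortens a timeout slightly. This gains a constant at each dyadic time scale. If the perturbations are large, an online policy obtains only a small fraction of that gain. See Appendix C. ∎

For every distribution in Theorem 3, including the shifted mixture in Example 1, the best worst-case gap is therefore $\Theta(\log N)$.

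## V. Erasure-Coded Data

Let $X^\circ$ take the values $1,5,40$ with probabilities $\frac12,\frac14,\frac14$.

**Theorem 4.** *For every $L$ there are $n$ and $\eta,c>0$ with the following property. Suppose that $X\ge_{\rm st}X^\circ$ and $\mathbb EX\le\mathbb EX^\circ+\eta$. For all large $N$ and every online policy $\pi$, there is an instance with $N$ requests, using only the codes $(3,2)$ and $(n,1)$, on which*
$$\overline D_\pi\ge\overline D_{\rm opt}+cN.$$

*Proof.* See Appendix D. ∎

**Remark.** This family contains regular distributions. Let $h=0$ on $[0,1)$. On each of $[1,5)$, $[5,40)$ and $[40,\infty)$, let $h$ be smooth with $h'<0$ and a tall, narrow spike at the left end. Give the first two pieces integral $\log2$, give the last spike a large integral, and let $h(\infty)=1/100$. There are then three valleys, with ranks close to 2, 8 and 35.

## VI. Conclusions

For preemptive retrieval of replicated data with regular downloading times and $\mathbb EX\log(1+X)<\infty$, a logarithmic gap is achievable and in general unavoidable. With erasure codes the gap can be linear. Several questions remain open:

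- Is the gap bounded for lognormal or Pareto times? Theorem 3 does not cover $h(x)\to0$.
- For which distributions do erasure codes admit a sublinear gap?
- What happens without preemption, and what is the best dependence on $L$?

## References

[1] Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, N. B. Shroff, "Provably delay efficient data retrieving in storage clouds," INFOCOM, 2015.

[2] S. Chen et al., "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," INFOCOM, 2014.

[3] Y. Sun, C. E. Koksal, N. B. Shroff, "On delay-optimal scheduling in queueing systems with replications," arXiv:1603.07322.

[4] N. B. Shah, K. Lee, K. Ramchandran, "When do redundant requests reduce latency?" *IEEE Trans. Commun.*, 2016.

[5] E. Anton, R. Righter, I. M. Verloop, "Efficient scheduling in redundancy systems with general service times," arXiv:2206.10164.

[6] G. Joshi, D. Kaushal, "Synergy via redundancy: Adaptive replication strategies and fundamental limits," *IEEE/ACM Trans. Netw.*, 2021.

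[7] M. Luby, A. Sinclair, D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, 1993.

[8] O. L. Bonomo, A. Pal, S. Reuveni, "Mitigating long queues and waiting times with service resetting," arXiv:2111.02097.

[9] I. Dumitriu, P. Tetali, P. Winkler, "On playing golf with two balls," *SIAM J. Discrete Math.*, 2003.

[10] Z. Scully, I. Grosof, M. Harchol-Balter, "The Gittins policy is nearly optimal in the M/G/k under extremely general conditions," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[11] Y. Hong, Z. Scully, "Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times," arXiv:2304.13231.

[12] Z. Scully, I. Grosof, M. Harchol-Balter, "Optimal multiserver scheduling with unknown job sizes in heavy traffic," arXiv:2003.13232.

[13] S. Aalto, U. Ayesta, R. Righter, "On the Gittins index in the M/G/1 queue," *Queueing Syst.*, 2009.

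[14] D. Russo, J. Zou, "Controlling bias in adaptive data analysis using information theory," AISTATS, 2016.

[15] J. Spencer, M. Sudan, K. Xu, "Queuing with future information," arXiv:1211.0618.

[16] P. Whittle, "Multi-armed bandits and the Gittins index," *J. R. Stat. Soc. B*, 1980.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., 1971.

## Appendix A. Serving One Request

Let $R(z)=\int_0^z\kappa$. Since $d\mathcal T=e^{-z}dx(z)$ and $d\hat{\mathcal T}=\kappa e^{-z}dz$,
$$x(z)=R(z)+\gamma(z)-\int_0^z\gamma.\tag{1}$$

For a valley $v=(\alpha,\beta)$, write $b=\beta-\alpha$ and $\gamma_v=\gamma1_v$. Regularity has three consequences.

- **(F1)** On $v$, $\gamma(z)\ge c\min\{z-\alpha,\beta-z\}^2$.
- **(F2)** The variation of $\gamma_v$ on $(-\infty,z)$ is at most $K\gamma_v(z)$ for $z\le\beta-b/8$. Its variation on $[z,\infty)$ is at most $K\gamma_v(z)$ for $z\ge\alpha+b/8$.
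- **(F3)** $R(z)-R(\alpha)-\kappa(\alpha)(z-\alpha)\ge c\min\{1,\operatorname{dist}(z,v)\}^2$.

Indeed, at a positive endpoint, $\mathcal T$ is tangent to the valley's chord and has positive second derivative. Thus $\gamma$ is monotone and of quadratic order just inside the valley, and $\kappa$ changes linearly just outside. At the endpoint 0, $\gamma$ either jumps up or increases at a rate bounded below. On compact subsets of $v$, it is bounded below and has finite variation.

**Thresholds.** If the $n$ replicas of a request have ages $x_j$, call $z_j=H(x_j)$ their *hazards*, and call $u=\sum_jz_j$ the hazard of the request. Given the past, the request completes with intensity $du/dt$. We may therefore construct the system from i.i.d. unit exponentials $E_i$, letting request $i$ complete when its hazard reaches $E_i$. An independent seed, on which we condition, supplies the identity of the finishing replica and any randomization in the policy.

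**Paths.** A *path* is a vector of nonnegative nondecreasing functions $z_j(u)$ with sum $u$. Reaching hazard $u$ along it takes work at least $y(u)=\sum_jx(z_j(u))$. Under LLF-SR the path is deterministic and equality holds. We mark its quantities with a star. Define
$$\Gamma(u)=\sum_jR(z_j)-nR(u/n),\qquad C(u)=\sum_j\gamma(z_j),\qquad I(u)=\sum_j\gamma(z_j)(1-z_j').$$
All three are nonnegative, and $\Gamma^*=I^*=0$. By (1),
$$\Delta(u):=y(u)-y^*(u)=\Gamma(u)+(C-C^*)(u)-\int_0^u(C-C^*)+\int_0^uI.\tag{2}$$

**Truncated work.** For $r\ge\kappa(0)$, let $m=n\inf\{z:\kappa(z)>r\}$, which may be infinite. The *$r$-work* of a request is the work it receives until its hazard reaches $E\wedge m$. It is at least $Z(r)=y(E\wedge m)$. Under LLF-SR it equals $S(r)=y^*(E\wedge m)$.

Each valley has $n\beta\le m$ or $n\alpha\ge m$. Using the last valley with $n\beta\le m$, put
$$u_1=n\beta-b/4,\qquad\theta=\min\Big\{1,\Big(\int_0^{u_1}(\Gamma+I)\Big)^{1/2}\Big\}.$$
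If there is no such valley, put $u_1=\theta=0$. Note that $\theta$ depends only on the path up to $u_1$. Let $\bar\beta$ be the right end of the last valley of $X$, or 0 if there is none. Let $B=\bar n\,x(\bar\beta)$.

**Lemma 1.** *There is $c_0>0$ such that the following holds for every $r$ and every path. If $G$ is bounded, nonnegative and nondecreasing, with $G(B)\le(1+c_0)G(0)$, then*
$$\mathbb E\big[G(S(r))(Z(r)-S(r))\big]\ge c\,G(0)\theta^2-K\,(G(B)-G(0))\,\theta.$$
*In particular, $\mathbb EZ(r)\ge\mathbb ES(r)$.*

*Proof.* Put $m'=m\wedge n\bar\beta$ and
$$\Lambda=\int_0^{m'}(\Gamma+I)+1\{m<n\bar\beta\}\,(\Gamma+C)(m),$$
so that $\Lambda\ge\theta^2$.

By (1), $\Delta(u)\ge0$ for $u\ge n\bar\beta$. Hence replacing $G(S(r))$ by $g(E)$, where $g(u)=G(y^*(u\wedge m'))$, can only lower the expectation. Let $\bar g(u)=\mathbb E[g(E)\mid E>u]$. By (2) and Fubini's theorem,
$$\mathbb E[g(E)\Delta(E\wedge m)]=\int_0^me^{-u}\big[g\Gamma+\bar gI-(\bar g-g)(C-C^*)\big]du+e^{-m}g(m)(\Gamma+C)(m).$$
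The last term is absent if $m=\infty$. The difference $\bar g-g$ lies in $[0,G(B)-G(0)]$ and vanishes beyond $m'$. The right side is therefore at least
$$e^{-n\bar\beta}G(0)\Lambda-(G(B)-G(0))\int_0^{m'}(C-C^*)^+ .$$
Taking $c_0$ small, it suffices to prove for each valley $v$ that
$$\int_0^{m'}(C_v-C_v^*)^+\le K(\theta+\Lambda),\qquad\text{where } C_v=\sum_j\gamma_v(z_j).\tag{3}$$
We will use the inequality
$$\int_0^{m'}C_v\le\int_0^{m'}I+\sum_j\int_0^{z_j(m')}\gamma_v.\tag{4}$$

*Case 1: $n\alpha\ge m$.* If every $z_j(m)\le\alpha+b/2$, then (F2) bounds the sum in (4) by $KC(m)$. Otherwise one coordinate exceeds $\alpha+b/2$ and another is below $\alpha-b/(2n)$. By (F3), $R$ is not affine between them, so $\Gamma(m)\ge c$ by compactness. In both situations (4) gives (3).

*Case 2: $n\beta\le m$.* If $\theta$ exceeds a small constant, (4) gives (3). So assume that $\theta$ is small. Put $\mu=(\alpha+\beta)/2$ and $t_k=n\alpha+(k-\frac12)b$. Then
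$$C_v^*(u)=\sum_{k=1}^n\gamma_v(\mu+u-t_k).$$

Each interval $[t_k-b/4,t_k+b/4]$ lies in $[0,u_1]$. It thus contains a point $s_k$ where the path is differentiable and $\Gamma+I\le2\theta^2/b$. Let $j_k$ maximize $z_j'(s_k)$. Every other replica has $z_j'(s_k)\le\frac12$, and hence credit at most $K\theta^2$.

By (F3), every hazard at $s_k$ is within $K\theta$ of $v$. By (F1), all except $z_{j_k}$ are within $K\theta$ of $\alpha$ or $\beta$. Since the hazards sum to $s_k$, exactly $k-1$ of them are near $\beta$, and
$$|z_{j_k}(s_k)-(\mu+s_k-t_k)|\le K\theta.\tag{5}$$

The indices $j_k$ are distinct. Otherwise, by (5), some replica accumulates $\int(1-z_j')\ge b-K\theta$ while its hazard stays in $[\alpha+b/8,\beta-b/8]$. This would force $\theta^2\ge c$.

Fix $k$. Write $z=z_{j_k}$ and $\lambda(u)=z(s_k)+u-s_k$. For $u\ge s_k$,
$$|\gamma_v(z(u))-\gamma_v(\lambda(u))|\le|d\gamma_v|\big([z(u),\lambda(u))\big).$$
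For each $w$, the set $\{u\in[s_k,m']:z(u)\le w<\lambda(u)\}$ has length at most $\int_{s_k}^{m'}(1-z')1\{z\le w\}$. Integrating against $|d\gamma_v|(w)$ and using (F2), we obtain
$$\int_{s_k}^{m'}|\gamma_v(z)-\gamma_v(\lambda)|\le K\int_{s_k}^{m'}(1-z')\gamma_v(z)\le K\Lambda.$$
The range $u\le s_k$ is symmetric. Finally, (5) and the finite variation of $\gamma_v$ give
$$\int|\gamma_v(\lambda(u))-\gamma_v(\mu+u-t_k)|\,du\le K\theta.$$
Summing over $k$ proves (3). ∎

## Appendix B. Proofs of Theorems 1 and 2

Fix a policy $\pi$ and a time $t$. Let $N_t$ be the number of arrivals by $t$, and let $Q^\pi(t)$ be the number of unfinished requests. Continue each unfinished request beyond $t$ by serving the replicas that LLF-SR would declare eligible. This defines $Z_i(r)$ for $i\le N_t$.

Let $W_r^\pi(t)$ be the $r$-work done in these continuations. Let $\nu(dr)=r^{-2}dr$ on $[\kappa(0),\infty)$, which is a finite measure.

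**Lemma 2.** *For every $\pi$, $\mathbb EQ^\pi(t)\ge\int\mathbb EW_r^\pi(t)\,d\nu$. For LLF-SR,*
$$\mathbb EQ(t)\le\int\mathbb EW_r(t)\,d\nu+K\,\mathbb P(Q(t)>0).$$

*Proof.* Take an unfinished request with hazard $u$. Let $\kappa^\circ(w)$ be the rank of the replicas served when its continuation is at hazard $w$. This function is nondecreasing, and $\kappa^\circ(w)\le\kappa(w/n)$. So all remaining $r$-work is done while $\kappa^\circ\le r$.

Taking a replica from hazard $z$ to the end of its valley needs expected work at most $\int_z^\beta\kappa(w) e^{z-w}dw-\gamma(z)$. Outside the valleys, $dx=\kappa\,dz$. The expected remaining $r$-work is therefore at most
$$\int_u^\infty\kappa^\circ(w)1\{\kappa^\circ(w)\le r\}e^{u-w}dw.$$
The $\nu$-integral of this expression is 1.

Under LLF-SR equality holds unless the request is partway through a serial phase. The tie-breaking rule allows at most $L$ such requests per valley. ∎

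The next lemma is the main step. We omit $r$ from the notation.

**Lemma 3.** *Fix $N'\le N_t$, constants $d_s$, and a positive probability vector $\omega$ on a subset of $\{1,\dots,N'+1\}$. Put $U_s=\sum_{i=s}^{N'}S_i-d_s$. Then, uniformly in $r$,*
$$\mathbb E\max_s\Big(\sum_{i=s}^{N'}Z_i-d_s\Big)\ge\mathbb E\max_s\Big(U_s-K\log\frac1{\omega_s}\Big).$$

*Proof.* For a small $\varepsilon>0$, define the probability vector $w_s\propto\omega_se^{\varepsilon U_s}$. Put $p_i=\sum_{s\le i}w_s$ and $\mathrm{KL}=\sum_s w_s\log(w_s/\omega_s)$. Bounding the maximum below by the $w$-average gives
$$\max_s\Big(\sum_{i\ge s}Z_i-d_s\Big)\ge\frac1\varepsilon\log\sum_s\omega_se^{\varepsilon U_s}+\frac{\mathrm{KL}}\varepsilon+\sum_ip_i(Z_i-S_i).\tag{6}$$

Condition on all thresholds except $E_i$. Until it completes, request $i$ follows the path that it would follow if $E_i=\infty$. That path is now fixed, and so is its value $\theta_i$. Also $p_i=G_i(S_i)$, where $G_i'=\varepsilon G_i(1-G_i)$. Both $G_i$ and $G_i'$ vary by a factor of at most $e^{\varepsilon B}$ on $[0,B]$. Hence Lemma 1 applies.

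Let $\chi_i=1\{u_1<E_i\le u_1+b/4\}$. Let $\xi_i=\chi_i$ if $E_i$ exceeds its conditional median on this interval, and let $\xi_i=-\chi_i$ otherwise. If $u_1=0$, set both to zero. The function $y^*$ grows at rate at least $1/h_{\max}$. So, when $u_1>0$, the conditional mean of $p_i\xi_i$ is at least $c\min_{[0,B]}G_i'\ge c(G_i(B)-G_i(0))$.

Moreover $p_i\chi_i\le2G_i(0)$. Lemma 1 therefore gives constants $c_1,K_1$, the same for all small $\varepsilon$, such that
$$\mathbb E[p_i(Z_i-S_i)]\ge\mathbb E\big[p_i(c_1\theta_i^2\chi_i-K_1\theta_i\xi_i)\big].\tag{7}$$

Set $\lambda=2c_1/K_1$ and
$$M_s=\sum_{i\ge s}\big(\lambda\theta_i\xi_i-\tfrac12\lambda^2\theta_i^2\chi_i\big).$$
Order the requests by the time at which their hazards reach their values $u_1$, and reveal $E_i$ at that time. Requests that complete earlier contribute zero. Just before $E_i$ is revealed, $\theta_i$ is known, and $E_i-u_1$ is exponential and independent of everything revealed so far. Given $\chi_i=1$, the variable $\xi_i$ is a fair sign. Since $\cosh x\le e^{x^2/2}$, we get $\mathbb Ee^{M_s}\le1$ for each $s$.

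By Jensen's inequality, $\sum_sw_sM_s\le\mathrm{KL}+\log\sum_s\omega_se^{M_s}$, and the last term has nonpositive mean. Summing (7) gives
$$\sum_i\mathbb E[p_i(Z_i-S_i)]\ge-\frac{K_1}\lambda\,\mathbb E\sum_sw_sM_s\ge-\frac{K_1}{\lambda}\,\mathbb E\,\mathrm{KL}.$$
Choose $\varepsilon\le\lambda/K_1$, substitute in (6), and bound the sum inside the logarithm below by its largest term. ∎

From now on $S_i=y^*(E_i)$ is the total work of request $i$. With $\max\emptyset=0$, define
$$A(t)=\max\Big\{t-a_s:\ s\le N_t,\ \ L(t-a_s)\le\sum_{i=s}^{N_t}S_i+4L\max_{s\le i\le N_t}S_i\Big\}.$$
Call an instant *light* if fewer than L requests are present under LLF-SR. Instants just before an arrival are allowed. Let $\mathcal I$ be the set of requests present at some point from the last light instant in $[0,t]$ up to $t$.

**Lemma 4.** *Every $i\in\mathcal I$ has $t-a_i\le A(t)$.*

*Proof.* While request $j$ is present, a thread can idle only if $j$ is served at rate at least 1. The idle capacity during its stay is thus at most $LS_j$.

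Start with $i_0=i$. Given $i_k$, look at the last light instant before its arrival. If a request present then has work greater than $2S_{i_k}$, call it $i_{k+1}$ and repeat.

The process stops at some $i_k$, at an instant just before an arrival $s\le i_k$. The work present at that instant is at most $2LS_{i_k}$. The idle capacity on $[a_s,t]$ is at most $L\sum_jS_{i_j}\le2LS_{i_k}$. Hence $s$ satisfies the condition defining $A(t)$, and $a_s\le a_i$. ∎

*Proof of Theorem 1.* Put $U_s=\sum_{i=s}^{N_t}S_i(r)-L(t-a_s)$ for $s\le N_t$, and $U_{N_t+1}=0$. For any $\pi$, $W_r^\pi(t)$ is at least each of these expressions with $Z_i(r)$ in place of $S_i(r)$.

Let $f(t)=\sum_{i\le N_t}(1+t-a_i)^{-2}$. Apply Lemma 3 with weights proportional to $(1+t-a_s)^{-2}$ for $s\le N_t$, and to 1 for $s=N_t+1$. Any maximizer $s\le N_t$ of $U_s$ has $t-a_s\le A(t)$. Therefore
$$\mathbb EW_r^\pi(t)\ge\mathbb E\max_sU_s-K\big(\mathbb E\log(1+A(t))+f(t)\big).\tag{8}$$

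Under LLF-SR, all threads do $r$-work whenever at least $L$ requests have some left. Going back to the last instant at which fewer than $L$ did, we get
$$W_r(t)\le\max_sU_s+(L-1)\max_{i\in\mathcal I}S_i(r).\tag{9}$$
By (1),
$$S_i(r)\le\sup\gamma+\int_0^{E_i}\kappa(u/n_i)1\{\kappa(u/n_i)\le r\}\,du.$$
Summing over the possible values of $n_i$ gives
$$\int\max_{\mathcal I}S_i(r)\,d\nu\le K1\{\mathcal I\ne\emptyset\}+\bar n\max_{\mathcal I}E_i.$$
By Lemma 4,
$$\max_{\mathcal I}E_i\le2\log(1+A(t))+\sum_{i\le N_t}\big(E_i-2\log(1+t-a_i)\big)^+,$$
and the last sum has mean $f(t)$.

Let $\Sigma=\sum_{i\le N}S_i$. For almost every $t$ with $A(t)>0$, a unit-speed server fed with jobs of sizes $5S_i$ is busy. So $\{t:A(t)>0\}$ has length at most $5\Sigma$. Also $A\le5\Sigma$ and $\int f=N$. Combining Lemma 2, (8) and (9), and integrating over $t$, we obtain
$$N(\overline D_{\text{LLF-SR}}-\overline D_\pi)\le KN+K\,\mathbb E\int\log(1+A(t))\,dt.\tag{10}$$
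The integral is at most $5\Sigma\log(1+5\Sigma)$. Each $S_i$ is stochastically at most a sum of $\bar n$ copies of $X$. By convexity of $x\log(1+x)$, the integral has mean at most $KN(1+\log N)$. ∎

*Proof of Theorem 2.* Let $x\ge x_0=2(1+B_0)/(1-\rho)^2$. If $x<A(t)\le2x$, then some $s$ with $a_s\in[t-2x,t]$ satisfies
$$\sum_{i=s}^{N_t}(S_i-\mathbb ES_i)+4L\max_{s\le i\le N_t}S_i\ge(1-\rho)x/2.$$
By Kolmogorov's inequality and a union bound, this has probability at most
$$\frac{K\,\#\{i:a_i\in[t-2x,t]\}}{(1-\rho)^2x^2}.$$
The integral of this bound over $t$ is at most $KNx_0/x$. Summing over $x=2^kx_0$ bounds the right side of (10) by $KN(1+\log x_0)$.

For Poisson arrivals, apply Doob's inequality to the compensated process of arriving work, stopped at the $N$th arrival. This gives the same estimate, with the number of arrivals in the window replaced by its mean. ∎

## Appendix C. Proof of Theorem 3

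Here $r_\infty=\sup\kappa$ is finite. The work $S$ has a bounded density and an exponential tail. Let $\bar s$ and $\sigma^2$ be its mean and variance. Put $s_r=\mathbb ES(r)$, which is less than $\bar s$ exactly when $r<r_\infty$.

We use the following classical facts [17, Chs. XII and XVI].

- For a normalized sum of $\ell$ i.i.d. variables with bounded density and finite third moment, the density and distribution function are uniformly within $O(\ell^{-1/2})$ of the standard normal ones.
- A centered Gaussian walk stays positive for $l$ steps with probability $q_l=\binom{2l}l4^{-l}\asymp(l+1)^{-1/2}$.
- A Gaussian bridge of $l$ steps is positive at all interior times with probability $1/l$.

Fix $a\in(0,\frac12]$ and a number $r'<r_\infty$ above the ranks of all valleys. Both will be chosen at the end. The constants $K,c$ do not depend on them, and $o(1)$ refers to $N\to\infty$ with both fixed.

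### Step 1: The random instance

Let $J=\lfloor(N/2)^{1/202}\rfloor$, $\ell=J^{100}$ and $M=N-J\ell$. Then $M\ge N/2\ge(J\ell)^2$. Take i.i.d. standard normals $\eta_1,\dots,\eta_J$ and put
$$O_j=\sigma\sqrt\ell\,\frac{\sqrt{1-a^2}}a\,\eta_j.$$
Let $\bar O_j$ be $O_j$ clipped to $[-\ell^{0.51},\ell^{0.51}]$.

Batch $j$ consists of $\ell$ *old* requests and arrives at time $t_j$, where $t_1=0$ and $t_{j+1}=t_j+(\ell\bar s-\bar O_j)/L$. At time $T=t_{J+1}$, $M$ *new* requests arrive.

Let $\Xi_j$ be the sum of $S_i-\bar s$ over batch $j$. Put $U_k=\sum_{j>k}(\Xi_j+O_j)$ for $0\le k\le J$. The *pooled $r$-workload* is
$$\max_{0\le k\le J}\Big(\sum_{i\text{ in batches }k+1,\dots,J}S_i(r)-L(T-t_{k+1})\Big).$$
Denote its mean by $w_r$. For $r\ge r_\infty$, this mean is $w_\infty=\mathbb E\max_kU_k+o(1)$. Clipping changes all such means by $o(1)$, so we use the unclipped offsets in them.

### Step 2: Online policies

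Let $\pi$ be online, and take the continuations of Appendix B at time $T+u$. Let $\Omega_r(u)$ be the $r$-work that old requests receive after $T$, including their continuations. Put $x_r=\inf_{u>0}\mathbb E\Omega_r(u)$.

The quantity $\Omega_r(u)$ is at least the pooled workload computed with $Z_i$ in place of $S_i$. Lemma 3, applied given the offsets and with uniform weights, yields
$$x_r\ge w_r-K\log J.\tag{11}$$
We now prove the sharper bound
$$x_r\ge w_\infty-Ka^2\log J-o(1)\qquad(r\ge r_\infty).\tag{12}$$

Fix $u$ and write $\Omega=\Omega_r(u)$. We may assume that $\mathbb E\Omega\le w_\infty$, and $w_\infty\le J\ell^{0.51}$ for large $N$.

Take $\varepsilon=\ell^{-1/8}$ and probability weights proportional to $e^{\varepsilon U_k}$. Let $p_j$ be the total weight of the indices $k<j$. Each difference $U_k-U_{k'}$ has density at most $K/\sqrt\ell$. Replacing $\max_kU_k$ by the weighted average therefore loses at most
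$$\sum_{k\ne k'}\mathbb E\big[|U_k-U_{k'}|e^{-\varepsilon|U_k-U_{k'}|}\big]\le KJ^2\varepsilon^{-2}\ell^{-1/2}=o(1).$$
It follows that
$$\mathbb E\Omega\ge w_\infty+\sum_j\sum_{i\in\text{batch }j}\mathbb E[p_j(Z_i-S_i)]-o(1).\tag{13}$$
As in Lemma 3, $p_j=G_i(S_i)$ with $G_i'=\varepsilon G_i(1-G_i)$. Lemma 1 applies given the offsets and the other thresholds.

Let $t_j'=t_j+(\ell\bar s-\ell^{0.51})/L\le t_{j+1}$. Call request $i$ of batch $j$ *late* if, with $E_i=\infty$, its hazard at $t_j'$ would be below $u_1$. Let $\mathcal G_i$ be generated by the other thresholds and by $\eta_1,\dots,\eta_{j-1}$. Because $\pi$ is online, lateness is $\mathcal G_i$-measurable. So is $\theta_i$ when $i$ is not late.

*Late requests.* Each unfinished request needs expected further work at least $1/h_{\max}$. Each later arrival needs at least $\bar s$. Comparing with the capacity on $[t_j',T]$ gives
$$\mathbb E\Omega\ge\mathbb EQ^\pi(t_j'-)/h_{\max}-\ell^{0.51}.$$
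A late request is unfinished at $t_j'$ with conditional probability at least $e^{-u_1}$. The expected total number of late requests is therefore at most $KJ^2\ell^{0.51}$.

Minimize the bound of Lemma 1 over $\theta$, and then integrate over $O_j$. Each late request contributes at least
$$-K\varepsilon^2\,\mathbb E[G_i(0)(1-G_i(0))\mid\mathcal G_i]\ge-K\varepsilon/\sqrt\ell.$$
Their total contribution to (13) is at least $-o(1)$.

*Other requests.* Here we may average the bound of Lemma 1 given $\mathcal G_i$ before minimizing over $\theta$. With $\bar G=\mathbb E[G_i\mid\mathcal G_i]$, the contribution is at least $-K(\bar G(B)-\bar G(0))^2/\bar G(0)$.

Let $\mathcal H_j$ be generated by all thresholds and by $\eta_1,\dots,\eta_{j-1}$. The event $S_i\le B$ has constant probability. On it, $G_i(0)$ is comparable to $p_j$, and $G_i(B)-G_i(0)$ is comparable to $\partial p_j/\partial O_j$. So the loss from batch $j$ is at most
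$$K\ell\,\mathbb E\frac{\mathbb E[\partial p_j/\partial O_j\mid\mathcal H_j]^2}{\mathbb E[p_j\mid\mathcal H_j]}\le Ka^2\,\mathbb E[p_j\zeta_j^2],\qquad\zeta_j=\frac{\mathbb E[p_j\eta_j\mid\mathcal H_j]}{\mathbb E[p_j\mid\mathcal H_j]},$$
by Gaussian integration by parts.

For each $k$, the variable $\exp\sum_{j>k}(\zeta_j\eta_j-\zeta_j^2/2)$ has mean 1. Hence
$$\tfrac12\sum_j\mathbb E[p_j\zeta_j^2]=\sum_j\mathbb E\big[p_j(\zeta_j\eta_j-\tfrac12\zeta_j^2)\big]\le\mathbb E\max_k\sum_{j>k}(\zeta_j\eta_j-\tfrac12\zeta_j^2)\le\log(J+1).$$
This proves (12).

### Step 3: Shortening one timeout

Fix a valley $(\alpha,\beta)$ of rank $r_v$. For small $\delta$, modify its serial phase as follows. Pause replica 1 at hazard $\beta-\delta$, take replica 2 through the valley, and then take replica 1 to $\beta$. Let $\tilde S$ be the resulting work.

We claim that there is a fixed interval $[y_1,y_2]\subset[0,B]$ such that, for every increasing convex $V$,
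$$\mathbb EV(\tilde S)-\mathbb EV(S)\le K\delta^2V'(B)-c\delta\,\big(V'(y_2)-V'(y_1)\big).\tag{14}$$

The postponed piece has length $d=r_v\delta+O(\delta^2)$. For a pass through the valley cut off after work $y$, let $g(y)$ be the expected work and $f(y)$ the completion probability. The function $g-r_vf$ is nonnegative, vanishes at both ends of the pass, and is bounded below on some interval.

Measure work from the point where the two paths separate, and condition on reaching that point. With cutoff $y$, the modified path does expected work $g(y)$. Since $g'=1-f$, the original path does
$$d+e^{-\delta}g(y-d)+O(\delta^2)=g(y)-\delta\,(g-r_vf)(y)+O(\delta^2).$$
The two end intervals of length $d$ contribute $O(\delta^2)$, and afterwards the paths agree.

Thus $D(y)=\mathbb E(\tilde S\wedge y)-\mathbb E(S\wedge y)$ satisfies $D\ge c\delta1_{[y_1,y_2]}-K\delta^2$ and $D(B)\le K\delta^2$. The left side of (14) equals $V'(B)D(B)-\int_0^BD\,dV'$, which proves the claim. The same proof applies to $r$-work for $r\ge r'$.

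We also have $|\tilde S-S|\le B$. Both variables are increasing functions of $E$, and their survival functions differ by $O(\delta)$. Consequently
$$0\le\mathbb E(\tilde S-S)\le K\delta^2,\qquad\mathbb E(\tilde S-S)^2\le K\delta.\tag{15}$$

### Step 4: A policy that knows the arrivals

Put
$$\xi_j=\frac{\Xi_j}{\sigma\sqrt\ell},\qquad P_k=\sum_{j\le k}\big(a\xi_j+\sqrt{1-a^2}\,\eta_j\big),\qquad\hat P_k=\frac{\eta_1+\dots+\eta_k}{\sqrt{1-a^2}}.$$
The index $k^*$ that maximizes $U_k$ also minimizes $P_k$. For $k\le J/2$ and powers of two $d\le J/16$, define the event
$$\mathcal E(k,d)=\Big\{\Big|\min_{2d\le l\le4d}(\hat P_{k+l}-\hat P_k)\Big|\le5a\sqrt d\Big\}.$$

Let $k(j)$ be the largest $k<j$ such that batch $k+1$ found the system empty. Set $\psi_j=\lambda/\sqrt d$ if there is a pair $(k,d)$ as above with $k=k(j)$, $d\le j-k<2d$ and $\mathcal E(k,d)$ true. Otherwise set $\psi_j=0$. Here $\lambda\le1$ is a small constant.

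The *informed policy* is LLF-SR, except that the first $\lfloor\ell/2\rfloor$ requests of batch $j$ use Step 3 with $\delta=\psi_j/\sqrt\ell$. Let $\tilde x_r$ be its expected remaining $r$-work just before $T$.

Introduce the modifications into the pooled workload one request at a time, in arrival order. While treating batch $j$, condition on $\eta$ and on the thresholds of the other batches. This fixes $\psi_j$. For $r\ge r_\infty$, the pooled workload is then a constant plus $\sigma\sqrt\ell\,(\xi-\tau_j)^+$. Here $\xi$ is the normalized work of batch $j$, and $\tau_j$ is fixed by the conditioning.

At each replacement, the other requests of the batch include at least $\ell/2$ unmodified ones. By (15), the modified ones change the sum by at most $K\ell^{1/4}$ in mean absolute value. By the limit theorems above, their total work has density within $K\ell^{-3/4}$ of the $\mathcal N(\ell\bar s,\ell\sigma^2)$ density. Its tail is within $K\ell^{-1/4}$ of the corresponding normal tail.

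Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. By (14), the total change in the mean pooled workload is at most
$$-c\,\Sigma_1+K\,\Sigma_2+o(1),\qquad\Sigma_1=\sum_j\mathbb E[\psi_j\varphi(\tau_j)],\quad\Sigma_2=\sum_j\mathbb E[\psi_j^2\bar\Phi(\tau_j)].\tag{16}$$
For $r'<r<r_\infty$, the change is at most $K\Sigma_2+o(1)$. This is because the event that the maximizing index is below $j$ is increasing in every request's work, so truncation can only lower $V'(B)$.

Next we compare the actual and pooled systems. Let $S_{\max}$ be the largest work of any request. Outside an event of probability $O(J^{-7})$, all of the following hold:

- no offset is clipped, and $LS_{\max}<\ell^{1/3}$;
- the absolute changes in the batch totals sum to at most $\ell^{1/3}$;
- $|U_k-U_{k'}|\ge3\ell^{1/3}$ for all $k\ne k'$.

Threads idle only when fewer than $L$ requests are present, and those requests finish within time $S_{\max}$ unless a batch arrives. So, under the three conditions, between consecutive batches the actual system either never idles or empties completely. By induction, its workload equals the modified pooled workload at every batch time, and $k(j)=\arg\min_{k<j}P_k$.

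Up to $o(1)$, we may therefore evaluate $\Sigma_1$ and $\Sigma_2$ with $\psi_j$ and $\tau_j$ computed from the unmodified walk $P$. Each $\xi_j$ is within $K\ell^{-1/4}$ of a standard normal in total variation, by the density estimate and Chebyshev's inequality. We may thus also take the $\xi_j$ to be standard normal.

Now $P$ is a standard Gaussian walk. The walk $\hat P-P$ is independent of $P$ and has step variance $a^2/(1-a^2)\le\frac43a^2$.

*Lower bound on $\Sigma_1$.* Let
$$D_j=\min_{k\ge j}P_k-\min_{k<j}P_k=a(\xi_j-\tau_j).$$
Neither $\psi_j$ nor $\tau_j$ depends on $\xi_j$, so
$$\mathbb E[\psi_j\varphi(\tau_j)]=a\lim_{\epsilon\downarrow0}\epsilon^{-1}\mathbb E[\psi_j;\,0<D_j<\epsilon].$$

For $2d\le l\le4d$, consider the event that $P_k<P_{k+l}<P_k+\epsilon$ and that these are the two smallest values of $P$. Its probability divided by $\epsilon$ tends to
$$q_k\cdot\frac{1}{l\sqrt{2\pi l}}\cdot q_{J-k-l}.$$
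On this event, $k(j)=k$ and $0<D_j<\epsilon$ for all $d$ indices $j\in[k+d,k+2d)$. By Kolmogorov's inequality applied to $\hat P-P$, the event $\mathcal E(k,d)$ then has conditional probability at least $2/3$ for small $\epsilon$.

These events are disjoint for different pairs $(k,l)$, and $\sum_{k\le J/2}q_kq_{J-k-l}\ge c$. Each scale $d$ therefore contributes at least $ca\cdot\lambda d^{-1/2}\cdot d\cdot d\cdot d^{-3/2}=ca\lambda$. Hence
$$\Sigma_1\ge ca\lambda\log J.$$

*Upper bound on $\Sigma_2$.* If $k^*<j$, then $k(j)=k^*$. Thus
$$\Sigma_2=\lambda^2\sum_d\sum_{k\le J/2}\mathbb P\big(k^*=k,\ \mathcal E(k,d)\big).$$
On $\mathcal E(k,d)$, we have $\min_{l\ge2d}(P_{k+l}-P_k)\le Y$. Here $Y$ is $5a\sqrt d$ plus the largest displacement of $\hat P-P$ in the $4d$ steps after $k$. It is independent of $P$, and $\mathbb EY\le Ka\sqrt d$.

Suppose that $k^*=k$ and that this minimum is attained at $l$. Then the walk, read forward or backward, keeps one sign on each of four disjoint stretches:

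- the $k$ steps before $k$;
- the $\lfloor l/3\rfloor$ steps after $k$;
- the $\min\{\lfloor l/3\rfloor,l-2d\}$ steps before $k+l$;
- the $J-k-l$ steps after $k+l$.

At least $l/3$ further steps lie between $k$ and $k+l$. They place $P_{k+l}-P_k$ in $[0,Y]$ with conditional probability at most $KY/\sqrt l$. Therefore
$$\mathbb P\big(k^*=k,\mathcal E(k,d)\big)\le Kq_k\,\mathbb EY\sum_{l=2d}^{J-k}\frac{q_{l-2d}\,q_{J-k-l}}l\le\frac{Kq_k\,\mathbb EY}{\sqrt{dJ}}.$$
Summing over $k$ and $d$ gives $\Sigma_2\le Ka\lambda^2\log J$.

Choose $\lambda$ small in (16). For $r'<r<r_\infty$, use (9) and $\mathbb ES_{\max}\le K\log J$. For $r\le r'$, each batch finishes its $r'$-work before the next arrival, except with probability exponentially small in $\ell$. This follows from $s_{r'}<\bar s$ and Hoeffding's inequality. Altogether,
$$\tilde x_r\le\begin{cases}w_\infty-ca\log J+o(1),&r\ge r_\infty,\\ w_r+K\log J,&r'<r<r_\infty,\\ o(1),&r\le r'.\end{cases}\tag{17}$$

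### Step 5: From workload to delay

For online $\pi$, Lemma 1 gives $\mathbb EW_r^\pi(T+u)\ge(x_r+Ms_r-Lu)^+$. Integrating over $u$ and applying Lemma 2,
$$N\,\mathbb E\overline D_\pi\ge\int\Big(\frac{M^2s_r^2}{2L}+\frac{Ms_rx_r}L\Big)d\nu.$$

For the informed policy, the cost before $T$ is at most $K(J\ell)^2\le KN$. The upper bound of Lemma 2 holds for its actual remaining $r$-work, because a pending modification does not reduce expected work. No request arrives after $T$, so
$$\int_T^\infty W_r\,dt\le \frac{W_r(T)^2}{2L}+LS_{\max}^2.$$
Its expected total flow time is therefore at most the integral above with $\tilde x_r$ in place of $x_r$, plus $KN$.

By (11), (12) and (17), the mean difference between the two average delays is at least
$$\frac{M\bar s}{NL}\Big[\frac{ca-Ka^2}{r_\infty}-K\Big(\frac1{r'}-\frac1{r_\infty}\Big)\Big]\log J-K-o(1).$$
Choose $a$ small, and then $r'$ close to $r_\infty$, so that the bracket is positive. Since $\log J\ge c\log N$, some realization of the offsets gives the required instance. ∎

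## Appendix D. Proof of Theorem 4

**A game for one request.** Under $X^\circ$, a fresh chunk (F) costs 1 and succeeds with probability $\frac12$. If it fails, it becomes slow (S). A slow chunk costs 4 and succeeds with probability $\frac12$. If it fails again, it needs 35 more.

Allow the request to be abandoned at a penalty $r\in\{16,32\}$. The stage of cost 35 is then never worthwhile. Let $U$ and $V$ be the optimal costs when one and two more chunks are needed, respectively. Backward induction gives the following values.

| $r$ | $U(S)$ | $U(F)$ | $U(SS)$ | $U(FS)$ | $U(FF)$ |
|---|---|---|---|---|---|
| 16 | 12 | 7 | 10 | 6 | 4 |
| 32 | 20 | 11 | 14 | 8 | 5 |

| $r$ | $V(SS)$ | $V(FS)$ | $V(FF)$ | $V(SSS)$ | $V(FSS)$ | $V(FFS)$ | $V(FFF)$ |
|---|---|---|---|---|---|---|---|
| 16 | 16 | 15 | 12 | 16 | 14 | 11 | 8.5 |
| 32 | 30 | 25.5 | 19.25 | 26 | 20.75 | 15.375 | 11.1875 |

The *regret* of a strategy is its expected cost minus $V(FFF)$. It equals the expected sum of its one-step losses in this recursion.

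For $r=16$, serving F is optimal in states FFF, FFS and FSS, and every alternative loses at least $\frac12$. A strategy with regret $\epsilon$ therefore serves F in state FSS with probability at least $\frac14-2\epsilon$. For $r=32$, serving F in state FSS costs 21, and so loses $\frac14$.

Let $w_r$ and $q_r$ be the expected work and the abandonment probability of an optimal strategy. Comparing the two optimality conditions gives $w_{16}\le w_{32}$.

**Two instances.** For a large constant $\Lambda$, let $N_0=\lfloor N/\Lambda\rfloor$ and $M=N-N_0$. In instance $r$, $N_0$ old requests with code $(3,2)$ arrive at time 0. Then $M$ new requests with code $(n,1)$ arrive at time $T_r=N_0w_r/L$.

A policy that knows the instance can use one thread per request, as follows.

1. Run the optimal strategy on the old requests, with cutoff ages $1+\sqrt\eta$ and $5+\sqrt\eta$.
2. Try the replicas of each new request for $1+\sqrt\eta$ time units each.
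3. Finish whatever remains.

We can couple $X\ge X^\circ$ so that $\mathbb P(X>X^\circ+\sqrt\eta)\le\sqrt\eta$. In the first stage, the mean work and abandonment probability are then within $K\sqrt\eta$ of $w_r$ and $q_r$. In the second stage, a new request uses expected work at most $2+K\sqrt\eta$, and it is left over with probability at most $(2/3)^n$.

Take $n$ large and $\eta$ small in terms of $\Lambda$. By the law of large numbers, for large $N$,
$$N\overline D_{\rm opt}\le\frac{M^2}L+\frac{2MN_0q_r}L+KN_0^2,\tag{18}$$
where $K$ does not depend on $\Lambda$.

**Online policies.** A policy for $X$ can be simulated under $X^\circ$ with no larger delay. So it suffices to bound the online cost under $X^\circ$.

For $t\in[T_r,T_r+2M/L]$, let $q$ be the expected fraction of old requests unfinished at $t$. Let $w$ be the expected work per old request during $[T_r,t]$. The expected work on any chunk is at least twice the probability that it has completed. Hence
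$$\mathbb EQ^\pi(t)\ge M-\tfrac L2(t-T_r)+N_0(q+w/2).$$

Put $\zeta=10^{-3}$, and suppose that $N(\overline D_\pi-\overline D_{\rm opt})\le\zeta MN_0/L$ on both instances. Integrate the last display and compare with (18). If $\Lambda$ is large, each instance has a time $t_r$ at which $q+w/2\le q_r+\zeta$.

Follow a uniformly chosen old request until $t_r$, recording the stages it completes in order. This is a randomized strategy in the game, with expected cost at most $w_r+w+rq$. Its regret is thus at most $r\zeta-(r/2-1)w$. For $r=16$, it follows that $w\le3\zeta$, and that F is served in state FSS with probability at least $\frac14-32\zeta$.

Now form a strategy for $r=32$. First follow the run on instance 16 until $t_{16}$. Then follow the run on instance 32 until $t_{32}$, using the same downloading times and paying only for stages not yet completed.

The two runs agree before $T_{16}$, because $\pi$ is online. The first part therefore adds at most $3\zeta$ to the expected work, and the combined regret is at most $35\zeta$. But serving F in state FSS already causes regret at least $\frac14(\frac14-32\zeta)>35\zeta$, a contradiction.

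On one of the two instances, the gap therefore exceeds $\zeta MN_0/(LN)\ge cN$. ∎
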